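\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}

\title{The price of symmetry in continuous reformulations\\ of cardinality-constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\"ammel and Shikhman regularized the continuous reformulation of the constraint $\|x\|_0\le s$, $x\in\R^n$, by a linear term with pairwise different coefficients. A nondegenerate M-stationary point with $N$ zero entries and sparsity index $m$ then generates $\binom{N-1}{m}$ T-stationary points. We determine what happens if all coordinates must be treated alike. We admit any number of auxiliary variables, with any smooth regularizer and constraints. We require that they are coupled to $x$ only by orthogonality type constraints, that the fibers are compact and contractible, and that linear independence and nondegeneracy are inherited. For $N\ge 17$ and $m\ge 1$, the least number of generated T-stationary points among all such symmetric reformulations without spurious local minimizers is exactly $\sum_{j>m}\binom{N}{j}$. For fixed $s$, a polynomial count thus becomes almost $2^N$. A cubic regularizer attains the bound. We also find the exact minimum when spurious minimizers are tolerated. For $n-s\ge 16$, the original count is compatible within this class with symmetry in $n-s$ coordinates, but not in $n-s+1$.
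\end{abstract}

\noindent{\bf MSC-classification: 90C26, 90C33, 20C30}

\section{Introduction}

We are concerned with cardinality-constrained optimization problems
\[
\mbox{CCOP}:\quad \min_{x\in\R^n}\ f(x)\quad\mbox{s.\,t.}\quad h(x)=0,\quad g(x)\ge 0,\quad \|x\|_0\le s .
\]
The functions $f$, $h=(h_p)$, $g=(g_q)$ are of class $C^2$, $\|x\|_0$ is the number of nonzero entries of $x$, and $1\le s\le n-1$. Burdakov, Kanzow, and Schwartz \cite{bks} expressed the cardinality constraint by continuous auxiliary variables. The T-stationary points of their reformulation are all degenerate \cite{mpoc}. For this reason, L\"ammel and Shikhman \cite{global} proposed the regularization
\[
\begin{array}{rl}
\displaystyle\mathcal R(c,\varepsilon):\quad\min_{x,y}\ f(x)+c^Ty\quad\mbox{s.\,t.}& h(x)=0,\quad g(x)\ge 0,\quad \displaystyle\sum_{i=1}^n y_i\ge n-s,\\
& x_iy_i=0,\quad 0\le y_i\le 1+\varepsilon,\quad i=1,\ldots,n .
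\end{array}
\]
They assume that $0<\varepsilon\le 1/(n-s)$ and that the $c_i$ are positive and \emph{pairwise different}. To state their main result, let $\bar x$ be a nondegenerate M-stationary point of CCOP, and put
\begin{equation}\label{eq:Nm}
N=n-\|\bar x\|_0,\qquad m=s-\|\bar x\|_0 .
\end{equation}
We call the T-stationary points of the form $(\bar x,y)$ the \emph{lifts} of $\bar x$. By \cite[Theorem 2]{global}, there are exactly $\binom{N-1}{m}$ lifts, and all are nondegenerate with the same index as $\bar x$. In particular, no nondegenerate saddle point of CCOP becomes a local minimizer.

The cardinality constraint does not distinguish between the coordinates, and neither does the reformulation from \cite{bks}. The vector $c$, however, ranks them. As a side effect, the value of a minimizer is shifted by an amount which depends on its support, so that global minimizers may be lost. One may hope that a nonlinear regularizer, or other auxiliary variables, would give the same result without any ranking.

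We show that this hope fails, and we determine by how much. We work with \emph{admissible} reformulations, see Definition \ref{def:adm}. They may have any number of auxiliary variables and any smooth regularizer and constraints on them. They keep four features of $\mathcal R(c,\varepsilon)$: only orthogonality type constraints couple $x$ and $y$, the sets of feasible $y$ are compact and contractible, linear independence is inherited, and so is nondegeneracy. For $N\ge 17$ and $m\ge 1$, the least number of lifts of $\bar x$ among all symmetric admissible reformulations is
\[
\begin{array}{ll}
\displaystyle\sum_{j=m+1}^{N}\binom Nj & \mbox{if spurious local minimizers are forbidden,}\\[3ex]
\displaystyle\min\Bigg\{\sum_{j=0}^{m}\binom Nj,\ \sum_{j=m+1}^{N}\binom Nj\Bigg\}\quad& \mbox{if they are tolerated.}
\end{array}
\]
This is Corollary \ref{cor:exact}. No symmetry of $f,h,g$ is needed. For $s=1$, a nondegenerate saddle point at the origin has $n-1$ lifts in $\mathcal R(c,\varepsilon)$, whereas the first formula gives $2^n-n-1$. We also locate the threshold. For $n-s\ge 16$, an admissible reformulation with the count $\binom{N-1}{m}$ can be symmetric in $n-s$ coordinates, but not in more (Corollary \ref{cor:threshold}).

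Part of the effect is independent of the form of the reformulation. Consider a program with orthogonality type constraints, compact lower level sets, linearly independent active gradients, and nondegenerate stationary points, which is symmetric under the permutations of $N\ge17$ letters. If the even permutations fix a feasible point, but no local minimizer, then there are at least $2^{N-1}$ stationary points (Theorem \ref{thm:general}).

The idea of the proof is to minimize over the fixed points of subgroups. The best point fixed by the alternating group is a saddle point, so this group acts on its descent directions. Representation theory supplies subgroups which fix a descent direction. Their minimizers are stationary points with less symmetry and, hence, with large orbits. This gives about half of the bound. The other half comes from a parity argument.

The text proceeds as follows. Section \ref{sec:ref} introduces admissible reformulations, and Section \ref{sec:groups} contains the group theory. Section \ref{sec:prog} treats general symmetric programs. Section \ref{sec:main} proves the lower bounds for reformulations and their sharpness. Earlier work is discussed in Section \ref{sec:lit}.

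We use the following notation. We put $[n]=\{1,\ldots,n\}$. The coordinate vectors are $e_i$, and $e_I=\sum_{i\in I}e_i$, $e=e_{[n]}$. The symmetric and alternating groups of a set $\Omega$ are $\Sym(\Omega)$ and $\Alt(\Omega)$. If a group $H$ acts on $X$, then $X^H$ is the set of fixed points. The \emph{reduced Hessian} at a stationary point is the Hessian of the Lagrange function, restricted to the orthogonal complement of the active gradients. The number of its negative eigenvalues is the quadratic index $QI$.

\section{Regularized continuous reformulations}\label{sec:ref}

We first recall the two notions of stationarity. Let $I_0(x)=\{i\mid x_i=0\}$.

\begin{definition}[M-stationarity, see \cite{bks,ccop}]
A feasible point $\bar x$ of CCOP is \emph{M-stationary} if $\nabla f(\bar x)$ is a linear combination of the active gradients
\[
\nabla h_p(\bar x),\qquad \nabla g_q(\bar x)\ \mbox{ with } g_q(\bar x)=0,\qquad e_i\ \mbox{ with } i\in I_0(\bar x),
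\]
where the multipliers of the $\nabla g_q(\bar x)$ are nonnegative. Let $\gamma_i$ be the multiplier of $e_i$. The point is \emph{nondegenerate} if
\begin{itemize}
\item[] NDM1: the active gradients are linearly independent (CC-LICQ),
\item[] NDM2: the multipliers of the active $g_q$ are positive,
\item[] NDM3: $\gamma_i\ne 0$ for all $i\in I_0(\bar x)$, provided that $\|\bar x\|_0<s$,
\item[] NDM4: the reduced Hessian is nonsingular.
\end{itemize}
Its \emph{sparsity index} is $s-\|\bar x\|_0$, and its \emph{M-index} is $QI(\bar x)+s-\|\bar x\|_0$.
\end{definition}

A mathematical program with orthogonality type constraints (MPOC) has the form
\[
\mathcal P:\quad\min_z\ \varphi(z)\quad\mbox{s.\,t.}\quad u_j(z)=0,\quad v_j(z)\ge 0,\quad F_{1,j}(z)F_{2,j}(z)=0,\ \ F_{2,j}(z)\ge 0 .
\]
The data are of class $C^2$, and each of the three kinds of constraints has its own finite index set. At a feasible point, those functions $u_j,v_j,F_{1,j},F_{2,j}$ which vanish are \emph{active}. An index $j$ with $F_{1,j}=F_{2,j}=0$ is \emph{biactive}. LICQ means that the active gradients are linearly independent.

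\begin{definition}[T-stationarity, see \cite{mpoc}]
A feasible point $z$ of $\mathcal P$ is \emph{T-stationary} if $\nabla\varphi(z)$ is a linear combination of the active gradients with the following signs. The multipliers of the $v_j$ are nonnegative. For biactive $j$, the multipliers $\varrho_{1,j},\varrho_{2,j}$ of $F_{1,j},F_{2,j}$ satisfy $\varrho_{1,j}=0$ or $\varrho_{2,j}\le 0$. The point is \emph{nondegenerate} if
\begin{itemize}
\item[] NDT1: LICQ holds,
\item[] NDT2: the multipliers of the active $v_j$ are positive,
\item[] NDT3: $\varrho_{1,j}\ne0$ and $\varrho_{2,j}<0$ for all biactive $j$,
\item[] NDT4: the reduced Hessian is nonsingular.
\end{itemize}
Its \emph{T-index} is $QI(z)$ plus the number of biactive indices.
\end{definition}

Without orthogonality type constraints, these are the usual Karush-Kuhn-Tucker (KKT) points. A local minimizer which satisfies LICQ is T-stationary \cite[Theorem 1]{mpoc}. A nondegenerate M- or T-stationary point is a local minimizer if and only if its index is zero, see \cite[Lemma 3]{ccop} and \cite[Corollary 1]{mpoc}.

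We study reformulations of CCOP of the form
\[
\begin{array}{rl}
\displaystyle\mathcal R:\quad\min_{x\in\R^n,\ y\in\R^d}\ f(x)+r(y)\quad\mbox{s.\,t.}& h(x)=0,\quad g(x)\ge0,\quad u(y)=0,\quad v(y)\ge 0,\\
& x_i\,\ell_i(y)=0,\quad \ell_i(y)\ge 0,\quad i\in[n].
\end{array}
\]
The dimension $d$ and the $C^\infty$-functions $r$, $u=(u_j)$, $v=(v_j)$, $\ell_i$ are arbitrary, but do not depend on $f,h,g$. For $J\subset[n]$ we consider the nonlinear program
\[
\mathcal Y_J:\quad\min_y\ r(y)\quad\mbox{s.\,t.}\quad u(y)=0,\quad v(y)\ge0,\quad \ell_i(y)=0,\ i\in J,\quad \ell_i(y)\ge 0,\ i\notin J .
\]
Its feasible set $Y_J$ is the fiber of $\mathcal R$ over any point $x$ with support $J$ which satisfies $h(x)=0$ and $g(x)\ge0$. Put $Z(y)=\{i\mid \ell_i(y)=0\}$. We call $y\in Y_\emptyset$ \emph{critical} if
\begin{equation}\label{eq:crit}
\nabla r(y)=\sum_j\eta_j\nabla u_j(y)+\sum_{j:\,v_j(y)=0}\zeta_j\nabla v_j(y)+\sum_{i\in Z(y)}\nu_i\nabla\ell_i(y)\quad\mbox{with all }\zeta_j\ge0 .
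\end{equation}

\begin{definition}[Admissible reformulation]\label{def:adm}
We call $\mathcal R$ \emph{admissible} if
\begin{itemize}
\item[] A1: $Y_J$ is nonempty, compact, and contractible for $|J|\le s$, and empty for $|J|>s$,
\item[] A2: LICQ holds at all feasible points of $\mathcal Y_\emptyset$,
\item[] A3: at every critical point, all $\zeta_j$ and $\nu_i$ in (\ref{eq:crit}) are nonzero and the reduced Hessian is nonsingular.
\end{itemize}
\end{definition}

The lifts of a point with support $I$ are described by the set
\[
X_I=\left\{y\mbox{ critical}\ \middle|\ I\subset Z(y),\ \ \nu_i<0\mbox{ for all } i\in Z(y)\setminus I\right\}.
\]

\begin{lemma}[Lifts]\label{lem:lifts}
Let $\mathcal R$ be admissible.
\begin{itemize}
\item[a)] CC-LICQ at $x$ implies LICQ at every feasible point $(x,y)$. If $(x,y)$ is T-stationary, then $x$ is M-stationary.
\item[b)] Let $\bar x$ be a nondegenerate M-stationary point with support $I$. Its lifts are the points $(\bar x,y)$ with $y\in X_I$. They are nondegenerate with T-index $QI(\bar x)+QI(y)+|Z(y)\setminus I|$.
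\end{itemize}
\end{lemma}

\begin{proof}
Let $(x,y)$ be feasible, and let $I$ be the support of $x$. Then $I\subset Z(y)$, and $|Z(y)|\le s$ by A1. The active gradients are those of CCOP in the $x$-block and those of $\mathcal Y_\emptyset$ in the $y$-block. The stationarity equation therefore splits into that for M-stationarity and (\ref{eq:crit}). This gives a).

The biactive set is $Z(y)\setminus I$, with $\varrho_{1,i}=\gamma_i$ and $\varrho_{2,i}=\nu_i$. If it is nonempty, then $|I|<s$, and NDM3 gives $\gamma_i\ne0$. In view of A3, the sign condition thus reads $\nu_i<0$. Finally, the reduced Hessian is the direct sum of those at $\bar x$ and at $y$. This gives b).
\end{proof}

\begin{example}[Test problem]\label{ex:test}
Let $f(x)=\|x-e\|_2^2$, and let $h$ and $g$ be absent. The M-stationary points are the $e_I$ with $|I|\le s$. All are nondegenerate with $QI=0$. The local minimizers are those with $|I|=s$.
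\end{example}

\begin{remark}[Meaning of A1--A3]
Condition A1 holds for every exact reformulation of this form with compact convex fibers. Given A1, conditions A2 and A3 are necessary for LICQ and nondegeneracy to be inherited from CCOP. Indeed, in Example \ref{ex:test}, A2 is LICQ at the points $(0,y)$. If A3 fails at $y$, then $(e_I,y)$ is a degenerate T-stationary point, where $I=Z(y)\setminus\{i\}$ if some $\nu_i$ vanishes, and $I=Z(y)$ otherwise. In particular, $\mathcal R(c,\varepsilon)$ is admissible by \cite[Theorems 1 and 2]{global}.
\end{remark}

\begin{definition}[Spurious minimizers]
We say that $\mathcal R$ \emph{has spurious minimizers} if, for some CCOP, a nondegenerate M-stationary point is not a local minimizer, but one of its lifts is.
\end{definition}

By Lemma \ref{lem:lifts} and Example \ref{ex:test}, an admissible $\mathcal R$ has no spurious minimizers if and only if
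\begin{equation}\label{eq:nosp}
QI(y)+|Z(y)\setminus I|>0\quad\mbox{whenever } |I|<s\mbox{ and } y\in X_I .
\end{equation}

\begin{definition}[Symmetry]
A finite group is a \emph{symmetry group} of $\mathcal P$ if it acts orthogonally on the variables and permutes each of the three index sets such that, for all its elements $\pi$,
\[
\varphi(\pi z)=\varphi(z),\quad u_{\pi j}(\pi z)=u_j(z),\quad v_{\pi j}(\pi z)=v_j(z),\quad F_{k,\pi j}(\pi z)=F_{k,j}(z),\ k=1,2 .
\]
The reformulation $\mathcal R$ is \emph{symmetric in} $\Omega\subset[n]$ if $\Sym(\Omega)$ acts orthogonally on $\R^d$ and permutes the indices of $u$ and of $v$ such that
\[
r(\pi y)=r(y),\quad u_{\pi j}(\pi y)=u_j(y),\quad v_{\pi j}(\pi y)=v_j(y),\quad \ell_{\pi i}(\pi y)=\ell_i(y).
\]
Here $\pi$ acts on $[n]$ in the natural way. For $\Omega=[n]$ we simply call $\mathcal R$ \emph{symmetric}.
\end{definition}

Any representation on $\R^d$ is allowed. For instance, the auxiliary variables may be indexed by pairs or by subsets of coordinates.

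\section{Permutation groups}\label{sec:groups}

Let $\Omega$ be a set with $N$ elements. A \emph{splitting} is an unordered pair $\{B,\Omega\setminus B\}$ of nonempty sets. Its \emph{size} is $\min\{|B|,N-|B|\}$. A splitting of size $N/2$ is a \emph{bisection}. The number of splittings of size $a$ is
\[
\kappa_a=\binom Na\ \mbox{ for } 1\le a<N/2,\qquad \kappa_{N/2}=\frac12\binom{N}{N/2}\ \mbox{ for even } N.
\]
A permutation which preserves a splitting either maps both parts to themselves or interchanges them. An interchange requires a bisection and a permutation with only even cycles. In particular, \emph{a permutation with a fixed point never interchanges the parts}.

\begin{definition}[Pure subgroups]
Let $a$ be an integer with $0\le a\le N/2$. A subgroup of $\Sym(\Omega)$ is \emph{$a$-pure} if it preserves no splitting of a size other than $a$.
\end{definition}

Thus, a $0$-pure group preserves no splitting at all, and it is $a$-pure for every $a$. Purity passes to larger groups and to conjugates.

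\begin{lemma}[Large orbits]\label{lem:index}
Let $N\ge17$. A $0$-pure subgroup which does not contain $\Alt(\Omega)$ has index greater than $2^N$ in $\Sym(\Omega)$.
\end{lemma}

\begin{proof}
The subgroup is transitive. If it is primitive, its index is at least $\lfloor (N+1)/2\rfloor!$ by Bochert's theorem \cite[Theorem 3.3B]{dm}. This exceeds $2^N$, since $t!>4^t$ for $t\ge9$.

Otherwise it preserves a partition into $t$ blocks of size $b\ge2$, and $t\ge3$ by purity. Its index is at least $\iota(b,t)=(bt)!/(b!^t\,t!)$. The numbers
\[
\iota(2,6)=10395,\qquad \iota(3,4)=15400,\qquad \iota(4,3)=5775
\]
exceed $2^{12}$. Moreover,
\[
\frac{\iota(b+1,3)}{\iota(b,3)}=\frac{3(3b+1)(3b+2)}{(b+1)^2}>2^3,\qquad
\frac{\iota(b,t+1)}{\iota(b,t)}=\binom{(t+1)b-1}{b-1}\ge(t+1)^{b-1}\ge 2^b .
\]
Hence $\iota(b,t)>2^{bt}$ whenever $b\ge2$, $t\ge3$, and $bt\ge12$.
\end{proof}

We call a group \emph{2-by-cyclic} if it has a normal $2$-subgroup, possibly trivial, with cyclic quotient. Such groups will be used to count modulo two.

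\begin{lemma}[Test groups]\label{lem:test}
Let $N\ge17$ and $0\le a\le N/2$. There is an $a$-pure 2-by-cyclic group $H_a\le\Sym(\Omega)$ with the following properties. It is transitive for $a\in\{0,N/2\}$, and it has two orbits of sizes $a$ and $N-a$ otherwise. For $a\ge1$ it preserves exactly one splitting.
\end{lemma}

\begin{proof}
Let $a=0$, and write $N=2^jM$ with $M$ odd. For $M>1$ take the wreath product $C_{2^j}\wr C_M$ of cyclic groups, acting on $M$ blocks of size $2^j$. The rotation of a single block has fixed points. Each half of a preserved bisection would thus be a union of blocks, which is impossible for odd $M$. For $M=1$ take the group of maps $t\mapsto\alpha t+\beta$, $\alpha\ne0$, of the field with $N$ elements. The translations form a normal $2$-subgroup with cyclic quotient. The group is doubly transitive and, hence, $0$-pure.

For $a=N/2$ take the group generated by an $N$-cycle. It preserves only the bisection whose halves alternate along the cycle.

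For $0<a<N/2$ let $\pi_1,\pi_2$ be disjoint cycles of lengths $a$ and $N-a$. Let $o$ be the odd part of $a$, and put $H_a=\langle\pi_1\pi_2,\pi_1^{o}\rangle$. The central $2$-subgroup $\langle\pi_1^o\rangle$ has cyclic quotient. It remains to exclude a preserved bisection. Its halves are not unions of orbits, so $\pi_1\pi_2$ interchanges them, and they alternate along $\pi_1$. Then $\pi_1^o$ moves some point to the other half, although it has fixed points. This is a contradiction.
\end{proof}

Let $V_\lambda$ be the irreducible complex representation of the symmetric group which belongs to the partition $\lambda$. Besides textbook facts, for which we refer to \cite{jk}, we need the following result.

\begin{proposition}[Vectors fixed by one permutation, see \cite{swanson,apv}]\label{prop:apv}
Let $\lambda$ be a partition of $t$.
\begin{itemize}
\item[a)] A $t$-cycle fixes a nonzero vector of $V_\lambda$, unless $\lambda=(t-1,1)$, or $t$ is even and $\lambda=(1^t)$, or $t$ is odd and $\lambda=(2,1^{t-2})$.
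\item[b)] If $t\ge10$ is even, every permutation with exactly two cycles, fixed points included, fixes a nonzero vector of $V_\lambda$.
\end{itemize}
\end{proposition}

Single permutations do not suffice for our purpose, since a product of two cycles of even length preserves bisections.

\begin{lemma}[Vectors fixed by pure subgroups]\label{lem:vectors}
Let $N\ge17$ and $1\le a\le N/2$. For every real or complex representation $V\ne0$ of $\Alt(\Omega)$ there is an $a$-pure subgroup $H\le\Alt(\Omega)$ with $V^H\ne0$.
\end{lemma}

\begin{proof}
Complexification does not change $\dim V^H$, so we may assume that $V$ is complex and irreducible. For some $\lambda$, the restriction of $V_\lambda$ to $\Alt(\Omega)$ is then either $V$, or the sum of $V$ and its conjugate under an odd permutation. Since purity is invariant under conjugation, it suffices to achieve $V_\lambda^H\ne0$. Transposing $\lambda$ does not change the restriction. We may therefore assume that $\lambda$ has at most $(N+1)/2$ rows.

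\emph{Step 1. The assertion holds, even for all $N\ge9$, if $N$ is odd, or $a$ is odd, or $a=N/2$.}

Let $N$ be odd. An $N$-cycle is even and generates a $0$-pure group. By Proposition \ref{prop:apv}a), only $\lambda=(N-1,1)$ remains. In this case, let $H$ consist of the even permutations which preserve a given set $B$ with $|B|=a$. It is $a$-pure and fixes the vector $e_B-\frac aNe_\Omega\in V_\lambda$.

Let $N$ be even. A permutation with two cycles of lengths $a$ and $N-a$ is even. It generates an $a$-pure group if $a$ is odd or $a=N/2$. Now Proposition \ref{prop:apv}b) applies.

\emph{Step 2. Let $M\ge9$ and $1\le b<M/2$. For every complex representation $U\ne0$ of $\Sym([M])$ there is a $b$-pure subgroup $K\le\Sym([M])$ with $U^K\ne0$.}

By Step 1 we may assume that $b$ and $b'=M-b$ are both even. Then $b'\ge b+2$ and $b'\ge6$. We may also assume that $U=V_\mu$. For $\mu=(1^M)$ take the alternating group, so let $\mu\ne(1^M)$.

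Call a partition $\alpha$ of an even number $t$ \emph{good} if $\alpha\ne(t-1,1)$. In this case, a transitive group fixes a nonzero vector of $V_\alpha$. This is the alternating group if $\alpha=(1^t)$ and $t\ge4$, and it is generated by a $t$-cycle otherwise. Call partitions $\alpha$ of $b$ and $\beta$ of $b'$ \emph{partners} if $V_\alpha\otimes V_\beta$ occurs in the restriction of $V_\mu$ to the product of the symmetric groups on $b$ and on $b'$ letters. A direct product of transitive groups on these two sets is generated by permutations with fixed points, so it is $b$-pure. It therefore suffices to find two good partners. By the Littlewood-Richardson rule, partners are contained in $\mu$, and every partition $\alpha\subset\mu$ of $b$ has a partner.

There is a good $\alpha\subset\mu$. For $b=2$ take $(2)$. For $b\ge4$ consider a subdiagram of $\mu$ with $b+1$ boxes. If it does not contain $(b-1,1)$, remove any corner. Otherwise it equals $(b,1)$, $(b-1,2)$, or $(b-1,1,1)$, and contains $(b)$, $(b-2,2)$, or $(b-2,1,1)$, respectively.

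If a partner of this $\alpha$ is good, we are done. Otherwise $(b'-1,1)\subset\mu$, and so the good partition $(b)$ is contained in $\mu$. By Pieri's rule, its partners are the partitions $\beta$ of $b'$ with $\mu_1\ge\beta_1\ge\mu_2\ge\beta_2\ge\cdots$. We are done unless $(b'-1,1)$ is one of them, that is,
\[
\mu_1\ge b'-1\ge\mu_2\ge1\ge\mu_3,\qquad\mu_4=0 .
\]
We distinguish three cases.
\begin{itemize}
\item If $\mu_2=1$, then $\mu=(M-1,1)$ or $\mu=(M-2,1,1)$. A good partner of $(b)$ is $(b')$ or $(b'-2,1,1)$, respectively.
\item If $2\le\mu_2\le b'-2$, a good partner of $(b)$ is $(b'-2,2)$.
\item If $\mu_2=b'-1$, then $M\le2b'-2$ forces $\mu=(M/2,M/2)$ and $b=b'-2\ge4$. The good partitions $(b/2,b/2)$ and $(b'/2,b'/2)$ add up to $\mu$ row by row. Hence they are partners.
\end{itemize}

\emph{Step 3. The remaining case $N=2M$, $a=2b<M$.}

Here $M\ge9$. Identify $\Omega$ with $[M]\times\{0,1\}$, and let $E$ be generated by the transpositions of the $M$ pairs $\{i\}\times\{0,1\}$. Since $\lambda$ has at most $M$ rows, it dominates $(2^M)$. Young's rule gives $U=V_\lambda^E\ne0$. The group $\Sym([M])$ acts on the first factor of $\Omega$ by even permutations. It normalizes $E$ and thus acts on $U$. Take $K$ from Step 2, and put
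\[
H=(E\cap\Alt(\Omega))\,K\le\Alt(\Omega).
\]
Then $V_\lambda^H\supset U^K\ne0$. The product of any two generators of $E$ lies in $H$ and has fixed points. The parts of a splitting preserved by $H$ are therefore unions of pairs. Such a splitting comes from a splitting of $[M]$ preserved by $K$, so its size is $2b=a$.
\end{proof}

\section{Symmetric mathematical programs}\label{sec:prog}

We call an MPOC $\mathcal P$ \emph{regular} if its lower level sets are compact, LICQ holds at all feasible points, and all T-stationary points are nondegenerate. For a T-stationary point $z$, let $V_z$ be the sum of the eigenspaces of the reduced Hessian with negative eigenvalues.

Let $H$ be a symmetry group of $\mathcal P$. On the subspace fixed by $H$, all constraints in one $H$-orbit coincide. We restrict $\mathcal P$ to this subspace and keep one constraint from each orbit. The resulting MPOC is denoted by $\mathcal P^H$. The next lemma is a constrained version of Palais' principle of symmetric criticality \cite{palais}.

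\begin{lemma}[Restriction to fixed points]\label{lem:restrict}
If $\mathcal P$ is regular, so is $\mathcal P^H$. The T-stationary points of $\mathcal P^H$ are the $H$-fixed T-stationary points of $\mathcal P$. Such a point $z$ has quadratic index $\dim V_z^H$ in $\mathcal P^H$. It has biactive indices in $\mathcal P^H$ if and only if it has some in $\mathcal P$.
\end{lemma}

\begin{proof}
Let $W$ be the fixed subspace, and let $z\in W$ be feasible. We have $\nabla\varphi(z)\in W$ and $\pi\nabla u_j(z)=\nabla u_{\pi j}(z)$, and likewise for the other constraints. The orthogonal projection onto $W$ is the average over $H$. Hence the gradient of a restricted constraint is the mean of the gradients in its orbit. Means over disjoint parts of a linearly independent family are linearly independent. This gives LICQ.

Multipliers for $\mathcal P^H$ yield multipliers for $\mathcal P$ if we spread them evenly over the orbits. Conversely, multipliers for $\mathcal P$ are unique, hence constant on the orbits, and their sums over the orbits are multipliers for $\mathcal P^H$. Signs are preserved in both directions.

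The Lagrange function of $\mathcal P$ is thus $H$-invariant and restricts to that of $\mathcal P^H$. If $\mathcal T$ is the orthogonal complement of the active gradients for $\mathcal P$, then that for $\mathcal P^H$ is $\mathcal T^H$. The reduced Hessian commutes with $H$, so it maps $\mathcal T^H$ to itself. Its restriction is nonsingular, and the negative eigenspaces of the restriction sum to $V_z^H$.
\end{proof}

\begin{lemma}[Odd number of fixed KKT points]\label{lem:odd}
Let $\mathcal P$ be a regular nonlinear program with $C^\infty$-data and compact contractible feasible set $Y$. Then every 2-by-cyclic symmetry group $H$ fixes an odd number of KKT points.
\end{lemma}

\begin{proof}
We use two known results. First, a regular nonlinear program with compact feasible set has finitely many KKT points, and $\sum(-1)^{QI}$ over them is the Euler characteristic $\chi$ of the feasible set. This is the Morse relation, see \cite{jjt}. By Lemma \ref{lem:restrict}, the number of $H$-fixed KKT points is thus congruent to $\chi(Y^H)$ modulo two.

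Second, if a 2-by-cyclic group acts simplicially on a finite contractible complex, the fixed set has Euler characteristic one \cite{oliver}. To apply this to $Y$, let $w$ be the product of all inequality constraint functions. By LICQ, a partition of unity, and averaging, there is an $H$-equivariant vector field which is tangent to the equality constraints and strictly increases all active inequality constraints. Along it, the derivative of $\log w$ tends to $+\infty$ as $w\downarrow0$. For small $\delta>0$, its flow therefore deforms $Y$ equivariantly onto $\{y\in Y\mid w(y)\ge\delta\}$. This set is a compact smooth $H$-manifold with boundary, and so it has an equivariant triangulation \cite{illman}. Hence $\chi(Y^H)=1$.
\end{proof}

\begin{lemma}[Descent from a symmetric saddle point]\label{lem:descent}
Let $\Sym(\Omega)$, $N=|\Omega|\ge17$, be a symmetry group of a regular MPOC $\mathcal P$. Suppose that $\Alt(\Omega)$ fixes a feasible point, but no local minimizer. Then:
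\begin{itemize}
\item[a)] $\Alt(\Omega)$ fixes a T-stationary point $z_0$ with $QI(z_0)\ge N-1$,
\item[b)] for every $1\le a\le N/2$ there is a T-stationary point $z_a$ whose stabilizer is $a$-pure and does not contain $\Alt(\Omega)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $A=\Alt(\Omega)$, and let $z_0$ be a global minimizer of $\mathcal P^A$. It is T-stationary for $\mathcal P^A$ with T-index zero. By Lemma \ref{lem:restrict}, it is T-stationary for $\mathcal P$, has no biactive indices, and satisfies $V_{z_0}^A=0$. Since $z_0$ is not a local minimizer of $\mathcal P$, we have $V_{z_0}\ne0$. Nontrivial irreducible representations of $A$ have dimension at least $N-1$. This proves a).

Lemma \ref{lem:vectors} provides an $a$-pure $H\le A$ with $V_{z_0}^H\ne0$. By Lemma \ref{lem:restrict}, $z_0$ is not a local minimizer of $\mathcal P^H$. A global minimizer $z_a$ of $\mathcal P^H$ thus satisfies $\varphi(z_a)<\varphi(z_0)$, so it is not fixed by $A$. It is T-stationary for $\mathcal P$, and its stabilizer contains $H$.
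\end{proof}

For counting, let $N\ge17$, and let $\Sym(\Omega)$ act on a set $X$ with $|X|\le2^N$. We put
\[
X(0)=X^{\Alt(\Omega)},\qquad X(a)=\{z\in X\setminus X(0)\mid \mbox{the stabilizer of $z$ is $a$-pure}\},\quad1\le a\le N/2 .
\]
By Lemma \ref{lem:index}, the stabilizer of a point outside $X(0)$ preserves some splitting. Consequently:
\begin{equation}\label{eq:types}
\begin{array}{l}
\mbox{the sets $X(a)$ are pairwise disjoint and invariant, and for $a\ge1$ every orbit}\\
\mbox{in $X(a)$ maps equivariantly onto the set of the $\kappa_a$ splittings of size $a$.}
\end{array}
\end{equation}

\begin{theorem}[Lower bound for symmetric programs]\label{thm:general}
Let $\Sym(\Omega)$, $N=|\Omega|\ge17$, be a symmetry group of a regular MPOC. If $\Alt(\Omega)$ fixes a feasible point, but no local minimizer, then there are at least $2^{N-1}$ T-stationary points.
\end{theorem}

\begin{proof}
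Let $X$ be the set of T-stationary points. We may assume that $|X|\le2^N$. By Lemma \ref{lem:descent}, all $X(a)$ are nonempty. There are $2^{N-1}-1$ splittings, so (\ref{eq:types}) gives $|X|\ge1+\sum_a\kappa_a=2^{N-1}$.
\end{proof}

\begin{remark}[Inexact reformulations]
Theorem \ref{thm:general} includes nonlinear programs, and it requires neither exactness nor a particular coupling of the variables. Suppose that a relaxation or penalty method turns Example \ref{ex:test}, with $n\ge17$, into a regular program in $(x,y)$. Suppose that $\Sym([n])$ is a symmetry group which permutes the $x_i$ and fixes a feasible point. A point fixed by $\Alt([n])$ has $x_1=\cdots=x_n$. In the maximum norm, such an $x$ has distance at least $1/2$ from every local minimizer of CCOP. Hence the method either creates a local minimizer that far away, or it has at least $2^{n-1}$ stationary points.

The fixed feasible point cannot be dropped from the theorem. The symmetric constraints $y_i(1-y_i)=0$, $\frac12\le\sum_iy_i\le\frac32$ in $\R^N$ satisfy LICQ and leave only $N$ feasible points.
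\end{remark}

\section{Symmetric continuous reformulations}\label{sec:main}

We return to $\mathcal R$. Fixed lifts can be counted modulo two.

\begin{lemma}[Parity of fixed lifts]\label{lem:parity}
Let $|I|\le s$, $\Omega=[n]\setminus I$, and $m=s-|I|$. Let $\mathcal R$ be admissible and symmetric in $\Omega$, and let $H\le\Sym(\Omega)$ be 2-by-cyclic. Then
\[
|X_I^H|\equiv\left|\{B\subset\Omega\mid B\mbox{ is $H$-invariant},\ |B|\le m\}\right|\pmod 2 .
\]
\end{lemma}

\begin{proof}
For a critical point $y$ put $D(y)=\{i\in Z(y)\mid\nu_i<0\}$. The KKT points of $\mathcal Y_J$ are the critical points with $D(y)\subset J\subset Z(y)$. By A1--A3, the program $\mathcal Y_J$ is regular. We count the pairs $(J,y)$, where $J\supset I$ is $H$-invariant and $y$ is an $H$-fixed KKT point of $\mathcal Y_J$.

For given $J$, the number of $y$ is odd if $|J|\le s$, by Lemma \ref{lem:odd}, and zero otherwise. With $J=I\cup B$, the number of pairs is thus congruent to the right-hand side.

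Now let an $H$-fixed critical point $y$ be given. The sets $D(y)$ and $Z(y)$ are $H$-invariant. If $I\not\subset Z(y)$, no $J$ is possible. Otherwise the possible $J$ are the invariant sets between $I\cup D(y)$ and $Z(y)$. Their number is $2^t$, where $t$ is the number of $H$-orbits in $Z(y)\setminus(I\cup D(y))$. It is odd exactly for $y\in X_I$.
\end{proof}

\begin{theorem}[Lower bounds for the number of lifts]\label{thm:lower}
Let $\bar x$ be a nondegenerate M-stationary point of CCOP with $N\ge17$ and $m\ge1$, see (\ref{eq:Nm}). Let $\mathcal R$ be admissible and symmetric in $I_0(\bar x)$.
\begin{itemize}
\item[a)] The point $\bar x$ has at least $\min\big\{\sum_{j\le m}\binom Nj,\ \sum_{j>m}\binom Nj\big\}$ lifts.
\item[b)] If $\mathcal R$ has no spurious minimizers, then $\bar x$ has at least $\sum_{j>m}\binom Nj$ lifts. Moreover, either there are more than $2^N$ lifts, or the T-index of some lift exceeds the M-index of $\bar x$ by at least $n-s-1$.
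\end{itemize}
\end{theorem}

\begin{proof}
Put $\Omega=I_0(\bar x)$, $I=[n]\setminus\Omega$, and $X=X_I$. By Lemma \ref{lem:lifts}, the number of lifts is $|X|$. The group $\Sym(\Omega)$ acts on $X$. We may assume that $|X|\le2^N$, so that (\ref{eq:types}) is available. Note that $m<N$. Let $H_a$ be the groups from Lemma \ref{lem:test}.

The action on $X(0)$ factors through a group of order two. Hence $|X(0)^H|\equiv|X(0)|\pmod2$ for every subgroup $H$. By Lemma \ref{lem:index} we have $X^{H_0}\subset X(0)$. Since $H_0$ is transitive, $|X^{H_0}|$ is odd by Lemma \ref{lem:parity}. Therefore $|X(0)|$ is odd.

For $a\ge1$ we have $X^{H_a}\subset X(0)\cup X(a)$. In Lemma \ref{lem:parity}, the contribution of $X(0)$ cancels that of $B=\emptyset$, and we obtain
\begin{equation}\label{eq:par}
|X(a)^{H_a}|\equiv\left|\{B\subset\Omega\mid B\mbox{ is $H_a$-invariant},\ 1\le|B|\le m\}\right|\pmod2 .
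\end{equation}

a) Let $m^*=\min\{m,N-m-1\}$, so that $m^*<N/2$. For $1\le a\le m^*$ we have $a\le m<N-a$. The right-hand side of (\ref{eq:par}) is then one. Hence $X(a)\ne\emptyset$, and (\ref{eq:types}) gives
\begin{equation}\label{eq:first}
\sum_{a=0}^{m^*}|X(a)|\ge\sum_{a=0}^{m^*}\binom Na .
\end{equation}
The last sum is the minimum in a).

b) We apply Lemma \ref{lem:descent} to the regular program $\mathcal Y_I$. The points of $X(0)\ne\emptyset$ are feasible and fixed by $\Alt(\Omega)$. Let $y\in Y_I$ be any point fixed by $\Alt(\Omega)$. Then $Z(y)\setminus I$ is an invariant subset of $\Omega$ with at most $m$ elements, so it is empty. If $y$ were a local minimizer of $\mathcal Y_I$, we would get $y\in X$ and $QI(y)=0$, contrary to (\ref{eq:nosp}). Thus, Lemma \ref{lem:descent} applies and provides KKT points $z_0$ and $z_a$ of $\mathcal Y_I$.

Since $Z(z_0)=I$, we have $z_0\in X$. The T-index of $(\bar x,z_0)$ is at least $QI(\bar x)+N-1$, and the M-index of $\bar x$ is $QI(\bar x)+m$. As $N-m=n-s$, the assertion on the index follows.

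Let $m<a\le N/2$. The set $Z(z_a)\setminus I$ has at most $m$ elements and is invariant under the $a$-pure stabilizer of $z_a$. Hence it is empty, and $z_a\in X(a)$. By (\ref{eq:types}), $|X(a)|$ is a positive multiple of $\kappa_a$. Suppose that $|X(a)|=\kappa_a$. Then $X(a)$ is in equivariant bijection with the splittings of size $a$, so $H_a$ fixes exactly one of its points. But the right-hand side of (\ref{eq:par}) is zero. Consequently $|X(a)|\ge2\kappa_a$, and
\begin{equation}\label{eq:second}
\sum_{m<a\le N/2}|X(a)|\ge\sum_{m<j<N-m}\binom Nj .
\end{equation}
With $j=N-a$, the right-hand side of (\ref{eq:first}) is the sum of $\binom Nj$ over all $j>m$ with $j\ge N-m$. Adding (\ref{eq:first}) and (\ref{eq:second}) proves b).
\end{proof}

These bounds are attained on the feasible set of $\mathcal R(c,\varepsilon)$ itself. Only the term $c^Ty$ needs to be replaced.

\begin{theorem}[Optimal regularizers]\label{thm:upper}
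Let $\tau=n-s$ and $0<\varepsilon<\frac1{(\tau+1)(2\tau+1)}$. Replace $c^Ty$ in $\mathcal R(c,\varepsilon)$ by one of the functions $r$ below. The resulting reformulation is admissible, and every nondegenerate M-stationary point $\bar x$ satisfies the following.
\begin{itemize}
\item[a)] For $r(y)=\frac12\sum_iy_i^2$ the reformulation is symmetric, and $\bar x$ has exactly $\sum_{j\le m}\binom Nj$ lifts.
\item[b)] For $r(y)=\sum_i\big(y_i+\frac13(y_i-\theta)^3\big)$ with $\theta=1-\tau\varepsilon$, the reformulation is symmetric and has no spurious minimizers. If $m=0$, there is one lift, and its T-index is $QI(\bar x)$. If $m\ge1$, there are $\binom Nj$ lifts of T-index $QI(\bar x)+j-1$ for each $j=m+1,\ldots,N$, and no others.
\item[c)] For $r(y)=\sum_i\big(c_iy_i+\frac12y_i^2\big)$ with $c_i=3\max\{0,i-\tau\}$, the reformulation is symmetric in $[\tau]$. There are exactly $\binom{N-1}m$ lifts, and their T-index is the M-index of $\bar x$.
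\end{itemize}
\end{theorem}

\begin{proof}
Here $\ell_i(y)=y_i$, and the symmetries act by permuting the $y_i$. We have
\begin{equation}\label{eq:eps}
(\tau-1)(1+\varepsilon)<\tau<\tau(1+\varepsilon).
\end{equation}
Thus, the polytope $Y_J$ is nonempty exactly for $|J|\le s$, which is A1. For feasible $y$ put
\[
E=\{i\mid y_i=1+\varepsilon\},\qquad F=\{i\mid0<y_i<1+\varepsilon\}.
\]
If $\sum_iy_i=\tau$, then $F\ne\emptyset$ by (\ref{eq:eps}). This gives A2.

In all three cases $r(y)=\sum_i\psi_i(y_i)$ with $\psi_i'>0$ on $(0,1+\varepsilon]$. Let $\zeta$ be the multiplier of the summation constraint, with $\zeta=0$ if it is inactive. Criticality means
\begin{equation}\label{eq:sep}
\psi_i'(y_i)=\zeta,\ i\in F,\qquad\zeta_i=\zeta-\psi_i'(1+\varepsilon)\ge0,\ i\in E,\qquad\nu_i=\psi_i'(0)-\zeta,\ i\in Z(y).
\end{equation}
Since $y\ne0$, we get $\zeta>0$. Hence $\sum_iy_i=\tau$ and $F\ne\emptyset$. The reduced Hessian is the form $\sum_{i\in F}\psi_i''(y_i)\xi_i^2$ on $\{\xi\in\R^F\mid\sum_i\xi_i=0\}$. In each case we list the critical points. Condition A3 can be read off from the list, and the remaining assertions follow from Lemma \ref{lem:lifts}. Let $I$ be the support of $\bar x$, and let $\Omega=[n]\setminus I$.

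a) By (\ref{eq:sep}), $y_i=\zeta<1+\varepsilon$ on $F$, and so $E=\emptyset$. For each $J$ with $|J|\le s$ there is thus exactly one critical point with $Z(y)=J$. Its positive entries equal $\tau/(n-|J|)$. All $\nu_i$ are negative, and the reduced Hessian is positive definite. The point lies in $X_I$ if and only if $I\subset J$.

b) Now $\psi_i'(t)=1+(t-\theta)^2$. By (\ref{eq:sep}), $\omega=|y_i-\theta|$ is the same for all $i\in F$, and
\[
\zeta_i=\omega^2-(\tau+1)^2\varepsilon^2,\qquad\nu_i=\theta^2-\omega^2 .
\]
From $1+\varepsilon<2\theta$ we get $\omega<\theta$, so all $\nu_i$ are positive. Hence $X_I$ consists of the critical points with $Z(y)=I$.

Let $m=0$. Each of the $\tau$ positive entries is at least $\tau-(\tau-1)(1+\varepsilon)>\theta$. Hence $y_i=\theta+\omega<1+\varepsilon$ on $F$, that is, $\omega<(\tau+1)\varepsilon$. This forces $E=\emptyset$ and $y=e_\Omega$. This point is critical, and its reduced Hessian is positive definite, since $\psi_i''(1)>0$.

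Let $m\ge1$, so that $N\ge\tau+1$. The least positive entry $t$ of $y$ satisfies
\begin{equation}\label{eq:least}
t\le\frac\tau{\tau+1}<1-(2\tau+1)\varepsilon=\theta-(\tau+1)\varepsilon .
\end{equation}
Hence $\omega=\theta-t>(\tau+1)\varepsilon$. It follows that all $\zeta_i$ are positive and that $\theta+\omega>1+\varepsilon$. All entries on $F$ therefore equal
\[
t=\frac{\tau-(N-|F|)(1+\varepsilon)}{|F|}.
\]
By (\ref{eq:eps}), this number is positive exactly if $N-|F|\le\tau-1$, that is, if $|F|>m$. Conversely, every $F\subset\Omega$ with $|F|>m$ defines in this way a feasible point which satisfies (\ref{eq:least}) and is thus critical. Since $\psi_i''(t)<0$, the reduced Hessian is negative definite, and $QI(y)=|F|-1\ge1$. In particular, (\ref{eq:nosp}) holds.

c) On $[0,1+\varepsilon]$, the values of $\psi_i'$ lie in $[c_i,c_i+2]$. By (\ref{eq:sep}), either $F\subset[\tau]$, or $F=\{j\}$ with $j>\tau$.

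In the first case $\zeta<1+\varepsilon$, so $E=\emptyset$. As $y$ has at least $\tau$ positive entries, we get $y=e_{[\tau]}$. All $\nu_i$ are positive, and the reduced Hessian is positive definite. This point lies in $X_I$ exactly for $\Omega=[\tau]$.

In the second case, (\ref{eq:eps}) and (\ref{eq:sep}) say that $E$ is an arbitrary subset of $[j-1]$ with $\tau-1$ elements. All $\zeta_i$ are positive. We have $\nu_i<0$ for $i<j$ and $\nu_i>0$ for $i>j$, and the reduced Hessian acts on the zero space. The point lies in $X_I$ exactly if $E\subset\Omega$ and $j=\max\Omega$.

Thus, $|X_I|=\binom{N-1}{\tau-1}=\binom{N-1}m$ for every $I$ with $|I|\le s$. All $y\in X_I$ have $QI(y)=0$ and $|Z(y)\setminus I|=m$.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper}a), b) together give the exact values.

\begin{corollary}[Least number of lifts]\label{cor:exact}
Let $\bar x$ be a nondegenerate M-stationary point with $N\ge17$ and $m\ge1$. The least number of its lifts among all symmetric admissible reformulations is $\min\big\{\sum_{j\le m}\binom Nj,\ \sum_{j>m}\binom Nj\big\}$. Among those without spurious minimizers, it is $\sum_{j>m}\binom Nj$.
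\end{corollary}

We can now say how much of the ranking by $c$ is needed.

\begin{corollary}[Threshold for symmetry]\label{cor:threshold}
Let $n-s\ge16$ and $\Omega\subset[n]$. The following are equivalent:
\begin{itemize}
\item[a)] $|\Omega|\le n-s$,
\item[b)] there is an admissible reformulation, symmetric in $\Omega$, in which every nondegenerate M-stationary point of every CCOP has exactly $\binom{N-1}m$ lifts.
\end{itemize}
In case a), the indices can be preserved as well. If a) fails, then in every admissible reformulation which is symmetric in $\Omega$ and has no spurious minimizers, some point of M-index one in Example \ref{ex:test} has at least $2^{n-s+1}-(n-s+2)$ lifts, instead of $n-s$.
\end{corollary}

\begin{proof}
In case a), we renumber the coordinates and apply Theorem \ref{thm:upper}c). Otherwise, choose $I$ with $|I|=s-1$ and $[n]\setminus I\subset\Omega$. The point $e_I$ of Example \ref{ex:test} has $N=n-s+1\ge17$ and $m=1$. By Theorem \ref{thm:lower}a), it has at least $N+1$ lifts, whereas b) allows only $N-1$. Without spurious minimizers, it has at least $2^N-N-1$ lifts by Theorem \ref{thm:lower}b).
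\end{proof}

\begin{example}[One nonzero entry]
Consider Example \ref{ex:test} with $s=1$ and $n\ge17$. CCOP has $n$ minimizers and one saddle point. The program $\mathcal R(c,\varepsilon)$ has $2n-1$ T-stationary points. Now take a symmetric admissible reformulation without spurious minimizers. Each $e_i$ has a lift, given by a minimizer of $\mathcal Y_{\{i\}}$, and the origin has at least $2^n-n-1$ lifts. So there are at least $2^n-1$ T-stationary points, and the cubic regularizer gives exactly this number. It also shows that Theorem \ref{thm:general} is sharp up to a factor of two.
\end{example}

\begin{remark}[Global minimizers]
The cubic regularizer has an advantage over $c^Ty$. By the proof of Theorem \ref{thm:upper}b), its minimizers on $Y_\emptyset$ are the vectors $e_\Omega$ with $|\Omega|=n-s$, and every nonempty $Y_J$ contains one of them. Hence $x$ is a global minimizer of CCOP if and only if some $(x,y)$ is a global minimizer of the reformulation. For $\mathcal R(c,\varepsilon)$ this fails already in Example \ref{ex:test} with $n=2$ and $s=1$. There, the two global minimizers receive the different values $1+c_1$ and $1+c_2$.
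\end{remark}

\section{Comparison to the literature}\label{sec:lit}

The closest work is \cite{global}, from which we take the idea of counting lifts and the feasible set in Theorem \ref{thm:upper}. The same authors retain pairwise different $c_i$ in their study of the Scholtes-type regularization \cite{scholtes}. The count $\binom{N-1}m$ is derived in \cite{global} for one specific reformulation. It is at most $N^m$, and so it is polynomial for fixed $s$. In contrast, Theorem \ref{thm:lower}b) concerns a whole class of reformulations. Its bound is $(1-o(1))2^N$ as long as $m\le\rho N$ with a fixed $\rho<1/2$, and in this range it exceeds $\binom{N-1}m$ by a factor exponential in $N$. We are not aware of earlier lower bounds for symmetric reformulations of CCOP.

Exponentially many saddle points are known from equivariant bifurcation theory. Field and Richardson \cite{fr} classified the generic bifurcations on the standard representation of the symmetric group. For odd $N$ they have $2^N-2$ nontrivial branches. Arjevani and Field \cite{af} related this to spurious minima and described minimal models after forced symmetry breaking. The critical points of our cubic regularizer, whose positive entries take at most two values, follow the same pattern. Arjevani \cite{arjevani} showed that critical points adjacent to a symmetric one are generically symmetry breaking. Our bounds are global counts which hold in every representation, for every regular instance, and under constraints.

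That symmetry can make a reformulation expensive is familiar from linear extended formulations, see Yannakakis \cite{yannakakis} and Kaibel, Pashkovich, and Theis \cite{kpt}. There, inequalities are counted rather than stationary points. The use of subgroups of small index, as in Lemma \ref{lem:index}, follows that line of work. Testing a contractible space with Oliver's theorem, and with the affine group of a finite field in particular, is the method of Kahn, Saks, and Sturtevant \cite{kss} for evasiveness. Lemma \ref{lem:vectors} rests on the theorems of Swanson \cite{swanson} and of Amrutha, Prasad, and Velmurugan \cite{apv}. Step 2 of its proof adapts the Littlewood-Richardson argument from \cite{apv}.

\section*{Conclusions}

The ranking of coordinates in the regularized continuous reformulation cannot be removed at moderate cost. Within the admissible class, and for $N\ge17$ and $m\ge1$, symmetry produces either spurious local minimizers or at least $\sum_{j>m}\binom Nj$ saddle points over a single saddle point of CCOP. This bound is attained. For $n-s\ge16$, it is necessary and sufficient to exempt $s$ coordinates from the symmetry in order to retain the count of L\"ammel and Shikhman. The exact values do not cover $N<17$, noncontractible fibers, or other couplings of $x$ and $y$. In the last two cases, Theorem \ref{thm:general} still gives an exponential bound whenever its hypotheses are met.

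\end{document}
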